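# The best sample error for networked examples with a given fractional matching number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for learning from $m$ networked examples replace $m$ by the fractional matching number of the network, so they give no convergence when this number stays below a constant $s>1$. We construct such networks on which empirical risk minimization with signed weights has sample error of order $m^{-\theta}(\ln m)^{\theta-1}$, where $\theta=\frac2\pi\arcsin\frac{s-1}{s+1}$, for every bounded convex hypothesis space of finite dimension. We also prove that no network and no algorithm can do better by more than a constant factor.

## 1 Introduction

A supervised learner receives $m$ labeled examples and must predict the label of a new one. The examples are *networked* when each is assembled from $k$ objects and an object can take part in several examples. A movie rating, for instance, involves a viewer, a movie and a cinema, and a popular movie lends its features to many ratings. The pattern of sharing is a $k$-partite hypergraph $G$.

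Wang, Ramon and Guo [1] compare three ways to learn from such a sample: weighting all examples equally, keeping an independent subset, and weighting by a maximum fractional matching. The third gives the best bound. In it, the fractional matching number $\mathsf s(G)$ plays the role of the sample size.

This number stays bounded if new examples keep reusing a few popular objects. When $\mathsf s(G)<2$, no two examples are even disjoint. One might therefore expect a network with bounded $\mathsf s(G)$ to carry a bounded amount of information.

We show that this is false, and we determine how much information such a network can carry. Put

$$\theta(s)=\frac2\pi\arcsin\frac{s-1}{s+1}=1-\frac4\pi\arctan\frac1{\sqrt s},\qquad n_s(m)=m^{\theta(s)}(\ln m)^{1-\theta(s)}.\tag{1}$$

For each fixed $s>1$, **the smallest sample error attainable from $m$ examples with $\mathsf s(G)\le s$ is of order exactly $1/n_s(m)$** (Theorem 8). Thus a network that the bound of [1] counts as three examples can be worth $m^{1/3}(\ln m)^{2/3}$ independent ones, and no more, up to constants.

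The networks we construct have about $\ln^3m$ parts, and the learner is weighted empirical risk minimization (ERM) with some negative weights. Both a growing number of parts and the negative weights are shown to be necessary.

Sections 2 and 3 fix the model and the tools, and Section 4 describes earlier work. Section 5 rules out nonnegative weights. Section 6 gives the construction, Section 7 the lower bounds and the main theorem, and Section 8 some open questions. Table 1 collects the notation.

| Notation | Meaning |
|---|---|
| $m$, $k$ | numbers of hyperedges and of parts |
| $\mathsf s(G)$ | fractional matching number |
| $e_S$, $E_S$ | trace of $e$ on the parts in $S$; set of all such traces |
| $n(\mathbf w)$ | sample size of a signed weighting $\mathbf w$ |
| $\mathcal E_{\mathcal H}(f)$ | sample error of $f$ |
| $\mathcal H_0$ | constant functions with values in $[-1,1]$ |
| $\mathcal N(\mathcal H,r)$ | covering number in the supremum norm |

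*Table 1: Notation.*

## 2 Problem statement

We work in the model of [1].

### 2.1 The network

The hypergraph $G$ has disjoint vertex sets $V^{(1)},\dots,V^{(k)}$ and a set $E$ of $m$ hyperedges, each containing one vertex of every part. For nonempty $S\subseteq[k]=\{1,\dots,k\}$, let $e_S$ be the set of vertices of $e$ in the parts indexed by $S$. Let $E_S=\{e_S:e\in E\}$.

A *fractional matching* gives the hyperedges nonnegative weights that sum to at most $1$ at each vertex. Its largest possible total weight is $\mathsf s(G)$. By linear programming duality, if $\mathsf s(G)\le s$ then there is a probability distribution $P$ on the vertices with

$$P(e):=\sum_{v\in e}P(v)\ge 1/s\quad\text{for all }e\in E.\tag{2}$$

### 2.2 Features and examples

The input space $\mathcal X=\mathcal X^{(1)}\times\dots\times\mathcal X^{(k)}$ is a compact metric space. Every vertex in $V^{(i)}$ has a feature in $\mathcal X^{(i)}$. A hyperedge $e$ yields the example $\mathbf z_e=(\mathbf x_e,y_e)$, where $\mathbf x_e$ lists the features of its vertices and $y_e\in\mathbb R$.

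### 2.3 Independence assumption

The network is fixed in advance. The vertex features are independent, and those in $V^{(i)}$ have a common unknown law $\rho_i$. Given all features, the labels are independent, and $y_e$ has an unknown law $\rho_{y|\mathbf x_e}$. Each example therefore has the same law $\rho$, with input marginal $\rho_{\mathbf x}=\prod_i\rho_i$.

## 3 Preliminaries

### 3.1 Learning task

The risk of $f$ is $\mathcal E(f)=\mathbf E_\rho(f(\mathbf x)-y)^2$. Throughout, the hypothesis space $\mathcal H\subseteq\mathcal C(\mathcal X)$ is compact, convex and *$M$-bounded*. The last condition means that $\sup_{f\in\mathcal H}|f(\mathbf x)-y|\le M$ almost surely.

Let $f_{\mathcal H}$ minimize the risk over $\mathcal H$. The *sample error* of $f\in\mathcal H$ is $\mathcal E_{\mathcal H}(f)=\mathcal E(f)-\mathcal E(f_{\mathcal H})$. Convexity gives [11]

$$\|f-f_{\mathcal H}\|_{L^2(\rho)}^2\le\mathcal E_{\mathcal H}(f).\tag{3}$$

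An *algorithm* knows $G$, sees all features and labels, may randomize, and returns some $\hat f\in\mathcal H$. Our lower bounds need only $\mathcal X=[0,1]^k$, labels in $[-1,1]$ and the one-dimensional space $\mathcal H_0$. For this space $\mathcal E_{\mathcal H_0}(f)=(f-\mathbf Ey)^2$.

### 3.2 Standard tools

Besides the inequalities of Chernoff, Hoeffding and Bernstein for independent variables, we use three classical facts.

- **Hoeffding's decomposition** [12]. Every $g\in L^2(\prod_i\rho_i)$ is an orthogonal sum $\mathbf Eg+\sum_{S\ne\emptyset}g_S$. Here $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them.
- **Van der Corput's lemma** [13]. If $\Theta$ is real and smooth with $\Theta''\ge\kappa>0$ on an interval, then $|\int e^{i\Theta}|\le8/\sqrt\kappa$ over that interval.
- **Auerbach's lemma** [14]. A finite-dimensional normed space has a basis of unit vectors such that every coordinate of every vector $u$ is at most $\|u\|$ in absolute value.

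## 4 Related work

### 4.1 The fractional matching bound

Janson's inequalities [3] treat equal weights, with $m$ divided by a fractional chromatic number. The main theorem of [1] improves on this.

**Theorem 1** ([1]). *If $\hat f$ minimizes the empirical risk weighted by a maximum fractional matching, then*
$$\Pr\big(\mathcal E_{\mathcal H}(\hat f)\ge\epsilon\big)\le\mathcal N\Big(\mathcal H,\frac\epsilon{12M}\Big)\exp\Big(-\frac{\mathsf s(G)\,\epsilon}{300M^4}\Big).$$

Its key inequality is a form of Finner's [4], and [2] extends the method to general hypergraphs. Sharper bounds for pairs under a low-noise condition appear in [6], and recent tail bounds based on edge colorings in [7]. These results concern averages with nonnegative weights, which by Theorem 2 cannot converge while $\mathsf s(G)$ is bounded.

Wang, Pelekis and Ramon [5] use Hoeffding's decomposition to choose weights of small worst-case variance, and Lemma 1 is that standard computation. We know of no earlier result giving convergence at bounded $\mathsf s(G)$, or a lower bound on its rate.

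### 4.2 Extrapolation

Our proofs turn learning into the extrapolation of a power series from $[1/s,1]$ to $0$. The use of complex analysis to evaluate a linear estimator and a dual lower bound follows work on population recovery [8, 9]. The dilation step in Theorem 6 is also used in [9]. Approximate inclusion–exclusion [16] is a related use of polynomials.

The arcsine in (1) is a harmonic measure and is not new in function theory. Brown and Grabovsky [10] obtain the exponent $\frac2\pi\arcsin(1/x_0)$ for extrapolating Hardy-class and completely monotone functions from $[0,1]$ to $x_0>1$. A Möbius map takes our geometry to theirs, with $x_0=(s+1)/(s-1)$. Lemma 2 is a formula of Carleman type [15].

What is new is that this analytic problem limits every network with $\mathsf s(G)\le s$, and that a network with only $m$ hyperedges attains the limit, including its logarithmic factor.

## 5 Nonnegative weights

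The obvious way to improve Theorem 1 is to search for better nonnegative weights. This cannot give convergence.

**Theorem 2.** *Let $w_e\ge0$ be fixed weights with sum $1$, and let $\hat f$ minimize $\sum_ew_e(f-y_e)^2$ over $\mathcal H_0$. For some $\rho$, we have $\mathcal E_{\mathcal H_0}(\hat f)\ge\mathsf s(G)^{-2}$ with probability at least $1/2$.*

*Proof.* Let $v\in V^{(i)}$ maximize the load $w(v)=\sum_{e\ni v}w_e$. Dividing the weights by $w(v)$ gives a fractional matching, so $w(v)\ge1/\mathsf s(G)$.

Let the label be a fair sign determined by the $i$-th feature. Then $\mathbf Ey=0$ and $\hat f=\sum_{u\in V^{(i)}}\pm w(u)$ with independent signs. Whatever the other signs are, at least one of the two signs of $v$ gives $|\hat f|\ge w(v)$. ∎

## 6 A signed weighting method

### 6.1 Signed weightings

A *signed weighting* is a vector $\mathbf w\in\mathbb R^E$ with $\sum_ew_e=1$. Write $w(T)=\sum_{e\supseteq T}w_e$ for a vertex set $T$, and define

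$$\frac1{n(\mathbf w)}=\max_{\emptyset\ne S\subseteq[k]}\ \sum_{T\in E_S}w(T)^2,\qquad D(\xi)=\sum_ew_e\xi(\mathbf z_e)-\mathbf E_\rho\xi .$$

**Lemma 1.** *For every $\xi\in L^2(\rho)$, we have $\mathbf E\,D(\xi)^2\le\operatorname{Var}_\rho(\xi)/n(\mathbf w)$.*

*Proof.* Let $g(\mathbf x)=\mathbf E(\xi\mid\mathbf x)$, and let $\mathbf x_T$ denote the features of the vertices in $T$. Then
$$D(\xi)=\sum_{S\neq\emptyset}\sum_{T\in E_S}w(T)g_S(\mathbf x_T)+\sum_ew_e\big(\xi(\mathbf z_e)-g(\mathbf x_e)\big).$$
Terms with different $T$ are orthogonal, as one sees by integrating over a vertex that lies in only one of the two sets. Given the features, the terms of the last sum are independent and centered. Hence
$$\mathbf ED(\xi)^2=\sum_{S\ne\emptyset}\|g_S\|_2^2\sum_{T\in E_S}w(T)^2+\|\xi-g\|_2^2\sum_ew_e^2 .$$
The squared norms add up to $\operatorname{Var}_\rho(\xi)$, and $\sum_ew_e^2$ is the case $S=[k]$ of the maximum. ∎

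### 6.2 The construction

We now build a network whose signed sample size is large.

**Theorem 3.** *For every $s>1$ there is $c(s)>0$ such that the following holds for all sufficiently large $m$. There is a $k$-partite hypergraph $G$ with $m$ pairwise overlapping hyperedges, $k=\lceil\ln^3m\rceil+1$ and $\mathsf s(G)\le s$, which has a signed weighting with $n(\mathbf w)\ge c(s)\,n_s(m)$.*

The idea is to give each part one popular vertex, its *hub*. An example of popularity $t$ uses each hub with probability $t$, and a private vertex otherwise. Given the features of the hubs, its expected loss is a polynomial in $t$ whose value at $t=0$ is the true risk. To keep $\mathsf s(G)\le s$ we use only $t>1/s$, and let the weights extrapolate to $0$. The next lemma supplies these weights.

For $0<p<1$ and $R>1$, put

$$b=\frac{1-p}{1+p},\qquad\vartheta=\theta(1/p),\qquad\lambda=\frac2\pi\ln R,\qquad\tau_0=\arccos b.\tag{4}$$

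Then $e^{\lambda\pi/2}=R$ and $e^{\lambda\tau_0}=R^{1-\vartheta}$.

**Lemma 2.** *For $t\in[p,1)$ let*
$$\nu(t)=\frac{R^{1-\vartheta}}\pi\cdot\frac{1-t^2}t\,\sin\big(\lambda\eta(t)\big),\qquad\eta(t)=\operatorname{arcosh}\Big(b\,\frac{1+t}{1-t}\Big).$$
*For every integer $j\ge0$,*
$$\Big|\int_p^1t^j\nu(t)\,dt-\mathbf 1[j=0]\Big|\le\frac{64R^{-\vartheta}}{\sqrt{\lambda b}}.$$

*Proof.* On the strip $0\le\operatorname{Re}\tau\le\pi/2$ let
$$z(\tau)=\frac{\cos\tau-b}{\cos\tau+b},\qquad H(\tau)=z^{j-1}(1-z^2)\,e^{-\lambda(\tau-\tau_0)}\,z'(\tau).$$
On the strip $\operatorname{Re}\cos\tau\ge0$, so $z$ is analytic and $|z|\le1$. Its only zero is a simple one at $\tau_0$, where $H$ has residue $\mathbf 1[j=0]$. Also $H$ decays exponentially as $|\operatorname{Im}\tau|\to\infty$, because $z'=-2b\sin\tau/(\cos\tau+b)^2$. We integrate $H/(2\pi i)$ down the left edge of the strip and up the right edge.

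On the left edge, $z$ takes the value $t\in[p,1)$ at $\tau=\pm i\eta(t)$. This edge contributes
$$\frac{e^{\lambda\tau_0}}{2\pi i}\int_p^1t^{j-1}(1-t^2)\big(e^{i\lambda\eta(t)}-e^{-i\lambda\eta(t)}\big)dt=\int_p^1t^j\nu(t)\,dt.$$

On the right edge, $z=e^{i\varphi}$ with $0<\varphi<2\pi$, and $\tau=\pi/2-i\psi(\varphi)$ with $\psi(\varphi)=\operatorname{arsinh}(b\cot(\varphi/2))$. This edge contributes
$$\frac{R^{-\vartheta}}{2\pi}\int_0^{2\pi}(1-e^{2i\varphi})\,e^{i(j\varphi+\lambda\psi(\varphi))}\,d\varphi.\tag{5}$$
By the residue theorem it remains to bound (5). The integrals over $(0,\pi)$ and $(\pi,2\pi)$ are complex conjugates, so consider the first.

Let $B(u)=u\sqrt{b^2+(1-b^2)u^2}$. Then $\psi'(\varphi)=-b/(2B(\sin(\varphi/2)))$. On $(0,1]$ we have $B'\ge B\ge B^2$, so $\psi''(\varphi)\ge\frac b4\cos(\varphi/2)$ on $(0,\pi)$. By van der Corput's lemma, $I(u)=\int_0^ue^{i(j\varphi+\lambda\psi)}d\varphi$ satisfies
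$$|I(u)|\le\frac{16}{\sqrt{\lambda b\cos(u/2)}}\le\frac{16}{\sqrt{\lambda b\,(1-u/\pi)}}\qquad(0<u<\pi).$$
The factor $1-e^{2i\varphi}$ vanishes at $0$ and $\pi$. Integration by parts therefore bounds the integral over $(0,\pi)$ by $2\int_0^\pi|I|\le64\pi/\sqrt{\lambda b}$. Substituting in (5) proves the lemma. ∎

**Proof of Theorem 3.** Constants $c,C$ and asymptotic notation may depend on $s$. Let
$$\ell=\ln m,\qquad h=\lceil\ell^3\rceil,\qquad p=\frac1s+\frac1\ell,\qquad R=\sqrt{m/\ell},$$
and use the notation (4). For large $m$, $p$ is bounded away from $0$ and $1$.

*Step 1: the network.* A random *type* $(t,J)$ is drawn by choosing $t$ uniformly in $[p,1)$ and then putting each $i\in[h]$ into $J$ independently with probability $t$. Draw $m$ independent types $(t_e,J_e)$. There are $k=h+1$ parts, and each of the first $h$ has a hub. Hyperedge $e$ contains the hubs indexed by $J_e$, and in every other part a vertex used by no other hyperedge.

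Hoeffding's inequality gives $\Pr(|J_e|<h/s)\le e^{-2h/\ell^2}\le m^{-2}$. Two given hyperedges are disjoint with probability at most $(1-s^{-2})^h=o(m^{-2})$. So with probability $1-o(1)$, all pairs overlap and every hyperedge has at least $h/s$ hubs. In that case, summing the constraints at the $h$ hubs shows that every fractional matching has total weight at most $s$.

*Step 2: the test functions.* In Steps 2 to 4, norms and expectations of functions of a type refer to the law of $(t,J)$. For $S\subseteq[h]$, including $S=\emptyset$, define
$$\chi_S(t,J)=(1-t)\mathbf 1[S\subseteq J],\qquad\sigma(t,J)=\frac{(1-p)\nu(t)}{1-t},\qquad K=sR^{1-\vartheta}.$$
With $j=|S|$, we have
$$|\sigma|\le K,\qquad\mathbf E\sigma\chi_S=\int_p^1t^j\nu(t)\,dt,\qquad\|\chi_S\|_2^2\le\frac1{1-p}\int_0^1(1-t)^2t^j\,dt\le\frac C{(j+1)^3}.\tag{6}$$

Let $r=\lceil\ln h\rceil$, and let $\mathcal L$ be the span of the $\chi_S$ with $|S|\le r$. Then $\dim\mathcal L\le(h+1)^r=m^{o(1)}$. We claim that
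$$\|g\|_\infty\le m^{o(1)}\|g\|_2\quad\text{uniformly in }g\in\mathcal L.\tag{7}$$

Indeed, $g=(1-t)Q(J)$, where $Q$ is a polynomial of degree at most $r$ in the indicators $\mathbf 1[i\in J]$. Fix $t\in[p,(1+p)/2]$. Given $t$, the products
$$\prod_{i\in S}\frac{\mathbf 1[i\in J]-t}{\sqrt{t(1-t)}},\qquad|S|\le r,$$
form an orthonormal basis of these polynomials, and each is bounded by $C^r$. By Cauchy–Schwarz, $\max Q^2\le(h+1)^rC^{2r}\,\mathbf E(Q^2\mid t)$. This range of $t$ has probability $1/2$, and on it $1-t\ge(1-p)/2$. Averaging over it gives (7).

*Step 3: the weights.* Split the indices of the hyperedges, in advance, into sets $E'$ and $E''$ of sizes $m'=\lceil m/2\rceil$ and $m''=\lfloor m/2\rfloor$. The first half approximates the integral in Lemma 2. The second half cancels the sampling error of the first on $\mathcal L$, in the manner of a control variate.

The sampling error of the first half is the linear functional
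$$\Lambda(g)=\frac1{m'}\sum_{e\in E'}(\sigma g)(t_e,J_e)-\mathbf E\sigma g.$$
For an orthonormal basis $(g_a)$ of $\mathcal L$, set $\beta=\sum_a\Lambda(g_a)g_a$. Then $\langle\beta,g\rangle=\Lambda(\Pi g)$, where $\Pi$ is the orthogonal projection onto $\mathcal L$. Each $\Lambda(g_a)$ has second moment at most $K^2/m'$. By Markov's inequality and (7), with probability $1-o(1)$,
$$\|\beta\|_\infty\le Km^{-1/3}.\tag{8}$$
Define preliminary weights by
$$\tilde w_e=\frac{(1-t_e)\sigma(t_e,J_e)}{m'}\quad(e\in E'),\qquad\tilde w_e=-\frac{(1-t_e)\beta(t_e,J_e)}{m''}\quad(e\in E'').$$
Under (8), $\sum_e\tilde w_e^2\le CK^2/m$.

*Step 4: the loads on sets of hubs.* Let $W_S=\sum_{e:S\subseteq J_e}\tilde w_e$. The definitions give
$$W_S-\mathbf E\sigma\chi_S=\Lambda(\chi_S-\Pi\chi_S)-\Big[\frac1{m''}\sum_{e\in E''}(\beta\chi_S)(t_e,J_e)-\langle\beta,\chi_S\rangle\Big].$$

Condition on a first half satisfying (8). By Hoeffding's inequality, the bracket exceeds $K/\sqrt m$ in absolute value with probability at most $2\exp(-cm^{2/3})$. This is $o(2^{-h})$, so we can take a union bound over all $S$.

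The term $\Lambda(\chi_S-\Pi\chi_S)$ vanishes when $|S|\le r$. Let $j=|S|>r$. By (6) and (7), the function $\sigma\cdot(\chi_S-\Pi\chi_S)$ has second moment at most $CK^2/j^3$ and is bounded by $Km^{o(1)}$. Bernstein's inequality and $j\le h$ give
$$\Pr\Big(|\Lambda(\chi_S-\Pi\chi_S)|>\frac K{\sqrt m}\Big)\le2\exp\Big(-\frac c{j^{-3}+m^{-1/2+o(1)}}\Big)\le2e^{-c'j^3}.$$
There are at most $h^j\le e^{j^2}$ sets of size $j$, and $\sum_{j>r}e^{j^2-c'j^3}\to0$.

Now $K/\sqrt m=sR^{-\vartheta}/\sqrt\ell$, and $\lambda b\ge c\ell$. Together with Lemma 2, this shows that with probability $1-o(1)$,
$$\big|W_S-\mathbf 1[S=\emptyset]\big|\le\frac{CR^{-\vartheta}}{\sqrt\ell}\ \text{ for all }S\subseteq[h],\qquad\sum_e\tilde w_e^2\le\frac{CR^{-2\vartheta}}\ell.\tag{9}$$

*Step 5: conclusion.* Fix an outcome satisfying Step 1 and (9). The total weight $W_\emptyset$ is at least $1/2$, so $\mathbf w=\tilde{\mathbf w}/W_\emptyset$ is a signed weighting.

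Two hyperedges have the same trace on $S$ only if that trace consists entirely of hubs. Thus for nonempty $S$,
$$\sum_{T\in E_S}w(T)^2\le4W_S^2+4\sum_e\tilde w_e^2,$$
where the first term is omitted if $k\in S$. By (9), $n(\mathbf w)\ge cR^{2\vartheta}\ell$. Finally $\theta(s)-\vartheta=O(1/\ell)$ by (1), so $R^{2\vartheta}\ell\ge c\,(m/\ell)^{\theta(s)}\ell=c\,n_s(m)$. ∎

### 6.3 An ERM approach with signed weights

Let $f_{\mathbf w}$ minimize $\mathcal E_{\mathbf w}(f)=\sum_ew_e(f(\mathbf x_e)-y_e)^2$ over $\mathcal H$. This objective need not be convex, but its minimizer still has the fast rate.

**Theorem 4.** *If the affine hull of $\mathcal H$ has dimension $d$, then for all $\epsilon>0$,*
$$\Pr\big(\mathcal E_{\mathcal H}(f_{\mathbf w})\ge\epsilon\big)\le\frac{16d^4M^2}{n(\mathbf w)\,\epsilon}.$$

*Proof.* Restrict all functions to the support of $\rho_{\mathbf x}$. Give the span of $\mathcal H-f_{\mathcal H}$ the norm $\max\{\|u\|_2/\sqrt\epsilon,\ \|u\|_\infty/(2M)\}$. Take an Auerbach basis $(u_a)$, which has at most $d$ elements, and set
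$$Z=\sum_{a,a'}|D(u_au_{a'})|+2\sum_a\big|D\big(u_a\cdot(f_{\mathcal H}-y)\big)\big|.$$
We have $\|u_au_{a'}\|_2\le2M\sqrt\epsilon$ and $\|u_a\cdot(f_{\mathcal H}-y)\|_2\le M\sqrt\epsilon$. Lemma 1 therefore gives $(\mathbf EZ^2)^{1/2}\le4d^2M\sqrt{\epsilon/n(\mathbf w)}$.

Suppose $f\in\mathcal H$ has sample error $\epsilon'\ge\epsilon$. By (3), $u=f-f_{\mathcal H}$ has norm at most $\sqrt{\epsilon'/\epsilon}$, and the same bound holds for each of its coordinates. The loss of $f$ minus that of $f_{\mathcal H}$ is $u^2+2u\cdot(f_{\mathcal H}-y)$. Expanding in the basis,
$$\mathcal E_{\mathbf w}(f)-\mathcal E_{\mathbf w}(f_{\mathcal H})\ge\epsilon'-(\epsilon'/\epsilon)Z.$$
For $f=f_{\mathbf w}$ the left side is at most $0$, which forces $Z\ge\epsilon$. Markov's inequality for $Z^2$ finishes the proof. ∎

For arbitrary $\mathcal H$, the usual median-of-means device gives a bound of the same shape as Theorem 1.

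**Theorem 5.** *Let the network consist of $2q-1$ vertex-disjoint copies of $G$ on the same $k$ parts, and let $\mathbf w$ be a signed weighting of $G$. For each $\epsilon>0$ there is an algorithm with*
$$\Pr\big(\mathcal E_{\mathcal H}(\hat f)\ge\epsilon\big)\le\mathcal N\Big(\mathcal H,\frac\epsilon{12M}\Big)\Big(\frac{360M^2}{n(\mathbf w)\,\epsilon}\Big)^q.$$

*Proof.* Let $\mathcal F\subseteq\mathcal H$ be a smallest $\epsilon/(12M)$-net. Let $\Delta(f,g)$ be the median over the copies of $\mathcal E_{\mathbf w}(f)-\mathcal E_{\mathbf w}(g)$. Return the $f\in\mathcal F$ with the least score $\max_{g\in\mathcal F}\Delta(f,g)$. For $q=1$ this is ERM over $\mathcal F$.

The point $f_*\in\mathcal F$ nearest to $f_{\mathcal H}$ has sample error at most $\epsilon/6$. Fix $f\in\mathcal F$ and put $\epsilon'=\max\{\epsilon,\mathcal E_{\mathcal H}(f)\}$. By (3), the difference between the losses of $f$ and $f_*$ has second moment at most $4M^2\|f-f_*\|_2^2\le10M^2\epsilon'$.

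By Lemma 1, a given copy misestimates the mean of this difference by $\epsilon'/3$ or more with probability at most $p_0=90M^2/(n(\mathbf w)\epsilon)$. The copies are independent, so $q$ or more of them do so with probability at most $(4p_0)^q$.

Outside these events, every $f\in\mathcal F$ satisfies $\Delta(f,f_*)>\mathcal E_{\mathcal H}(f)-\epsilon/6-\epsilon'/3$. The right side is always at least $-\epsilon/2$, and it is at least $\epsilon/2$ when $\mathcal E_{\mathcal H}(f)\ge\epsilon$. Since $\Delta$ is antisymmetric, $f_*$ scores below $\epsilon/2$, while every $f$ with sample error at least $\epsilon$ scores above $\epsilon/2$. ∎

Take $G$ from Theorem 3, fix $q$ and $M$, and let $\epsilon=m^{-\theta(s)/2}$. The last factor in Theorem 5 is then $O(m^{-q\theta(s)/2})$, whereas the exponential factor in Theorem 1 tends to $1$.

## 7 Lower bounds for all algorithms

### 7.1 The sample error

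The next theorem matches Theorem 3 and holds for any number of parts.

**Theorem 6.** *Let $G$ be any $k$-partite hypergraph with $m\ge3$ hyperedges and $\mathsf s(G)\le s$. For every algorithm there is a $\rho$ such that*
$$\Pr\Big(\mathcal E_{\mathcal H_0}(\hat f)\ge\frac1{1024\,n_s(m)}\Big)\ge\frac14.$$

The proof rests on two lemmas. Call a real function $a$ on vertex sets a *signed cover* if $\sum_{S\ne\emptyset}a(e_S)=1$ for every $e\in E$. Its *cost* is
$$A=\sum_{S\ne\emptyset}A_S,\qquad A_S=\Big(\sum_{T\in E_S}a(T)^2\Big)^{1/2}.$$
The condition at any one hyperedge shows that $A\ge1$.

**Lemma 3.** *If $G$ has a signed cover of cost $A$, then for every algorithm there is a $\rho$ with $\Pr(\mathcal E_{\mathcal H_0}(\hat f)\ge1/(16A^2))\ge1/4$.*

*Proof.* We apply Le Cam's method with a Gaussian random-effects prior. Let $\delta=1/(2A)$ and $\kappa_S=A_S/A$. Let every $\rho_i$ be uniform on $N$ points, where $N$ will tend to infinity.

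Draw a fair sign $u$. Independently, draw a standard Gaussian $g_{S,\mathbf x_S}$ for every nonempty $S$ and every tuple $\mathbf x_S$ of feature values in the parts $S$. These choices determine $\rho$ through the labeling rule
$$y(\mathbf x)=\operatorname{sign}\Big(u\delta+\sum_S\sqrt{\kappa_S}\,g_{S,\mathbf x_S}\Big).$$
Let $\mu=\mathbf E_\rho y$, and let $\Phi$ be the standard normal distribution function.

Since $\sum_S\kappa_S=1$ and $\delta\le1/2$, the mean of $u\mu$ given $u$ is $2\Phi(\delta)-1\ge0.7\delta$. Given $u$, two inputs that differ in every coordinate have independent labels, so the variance of $\mu$ is at most $k/N$. Hence $u\mu\ge\delta/2$ with probability $1-o(1)$.

With probability $1-o(1)$, distinct vertices of the same part receive distinct features. Condition on such features, which are independent of $u$ and the Gaussians. The Gaussians entering the sample are then independent variables $g_T$, one for each trace $T\in\bigcup_SE_S$. Because $a$ is a signed cover,
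$$y_e=\operatorname{sign}\sum_{S:\kappa_S>0}\sqrt{\kappa_S}\,\big(g_{e_S}+u\,\zeta_{e_S}\big),\qquad\zeta_T=\frac{\delta\,a(T)}{\sqrt{\kappa_S}}\quad(T\in E_S).$$
Thus the labels are a fixed function of a Gaussian vector with identity covariance and mean $u\zeta$, where
$$\|\zeta\|^2=\delta^2\sum_{S:\kappa_S>0}A_S^2/\kappa_S=\delta^2A^2=1/4.$$
Any guess of $u$ from this vector is wrong with probability at least $\Phi(-1/2)>0.3$. In particular, $u\hat f\le0$ with conditional probability above $0.3$.

For large $N$ it follows that $|\hat f-\mu|\ge\delta/2$ with probability at least $1/4$ under the prior. Some fixed choice of $u$ and the Gaussians has the same property. ∎

**Lemma 4.** *With the notation (4), there is an analytic function $F(z)=\sum_jF_jz^j$ on the open unit disc, with real coefficients, such that $F(0)=1$, $|F|\le2R^\vartheta$ on the disc, and $|F|\le2R^{\vartheta-1}$ on $[p,1)$.*

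*Proof.* For $|z|<1$ the number $b(1+z)/(1-z)$ has positive real part. It therefore equals $\cos\tau$ for some $\tau$ with $|\operatorname{Re}\tau|<\pi/2$, unique up to sign. Put
$$F(z)=\frac{\cosh(\lambda\tau)}{\cosh(\lambda\tau_0)}.$$
This is well defined and continuous. It is analytic away from $z=p$, where $\tau=0$, and hence at $z=p$ as well. At $z=0$ we have $\tau=\pm\tau_0$, so $F(0)=1$.

The denominator is at least $R^{1-\vartheta}/2$. The numerator has modulus at most $\cosh(\lambda\pi/2)\le R$. On $[p,1)$, $\tau$ is imaginary, so the numerator is real and lies in $[-1,1]$. Being real on an interval, $F$ has real coefficients. ∎

**Proof of Theorem 6.** Let $\ell=\ln m$ and $\gamma=1-1/\ell$. Apply Lemma 4 with $p=\gamma/s$ and $R=\sqrt{m/\ell}$.

Take $P$ from (2). For $j\ge1$, let $P_j(T)$ be the probability that the set of vertices seen in $j$ independent draws from $P$ is exactly $T$. Then $\sum_{S\ne\emptyset}P_j(e_S)=P(e)^j$. Define
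$$a(T)=-\sum_{j\ge1}F_j\gamma^jP_j(T)+\mathbf 1[T\in E]\,F\big(\gamma P(T)\big).$$
For every hyperedge $e$,
$$\sum_{S\ne\emptyset}a(e_S)=-\sum_{j\ge1}F_j\big(\gamma P(e)\big)^j+F\big(\gamma P(e)\big)=1,$$
so $a$ is a signed cover.

Each $P_j$ has total mass $1$, and $\gamma P(e)\in[p,1)$ for every $e$. The triangle inequality gives
$$A\le\sum_{j\ge1}|F_j|\gamma^j+2\sqrt m\,R^{\vartheta-1}.$$
By Cauchy–Schwarz and Parseval, the sum is at most $2R^\vartheta(1-\gamma^2)^{-1/2}\le2R^\vartheta\sqrt\ell$. The second term equals $2R^\vartheta\sqrt\ell$.

By (1), $\vartheta-\theta(s)\le\frac4\pi(1-\sqrt\gamma)\le\frac4{\pi\ell}$. Therefore
$$A^2\le16R^{2\vartheta}\ell\le16e^{4/\pi}R^{2\theta(s)}\ell\le64\,n_s(m),$$
and Lemma 3 completes the proof. ∎

### 7.2 The number of parts and the confidence

The networks of Theorem 3 have a growing number of parts, and the failure probability in Theorem 4 decays only polynomially in $m$. For fixed $s$, neither feature can be avoided.

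**Theorem 7.** *Let $G$ be $k$-partite with $m$ hyperedges and $\mathsf s(G)\le s$, and fix any algorithm.*

*(a) For some $\rho$, we have $\Pr\big(\mathcal E_{\mathcal H_0}(\hat f)\ge\frac1{16}(1+\sqrt s)^{-2k}\big)\ge\frac14$.*

*(b) For some $\rho$, we have $\Pr\big(\mathcal E_{\mathcal H_0}(\hat f)\ge\frac14\big)\ge\frac12(4s)^{-r}$, where $r=\lceil8s\ln(2m)\rceil$.*

*Proof.* (a) With $P$ from (2), the set $U=\{v:P(v)\ge1/(ks)\}$ meets every hyperedge and has at most $ks$ elements. By inclusion–exclusion, $a(T)=(-1)^{|T|+1}\mathbf 1[T\subseteq U]$ is a signed cover. Its cost is at most
$$\prod_i\Big(1+\sqrt{|U\cap V^{(i)}|}\Big)\le(1+\sqrt s)^k,$$
by concavity of $x\mapsto\ln(1+\sqrt x)$. Now apply Lemma 3.

(b) Draw $r$ vertices independently from $P$. By Chernoff's bound, a given hyperedge contains fewer than $r/(2s)$ of the draws with probability at most $e^{-r/(8s)}\le1/(2m)$. Fix draws for which this happens to no hyperedge, and let $r_i$ of them lie in part $i$.

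Let every feature be a bit that equals $1$ with probability $1/(4s)$. Put $\mathcal B=\{\mathbf x:\sum_ir_ix^{(i)}<r/(2s)\}$. By Markov's inequality $\rho_{\mathbf x}(\mathcal B)\ge1/2$, so the two labelings $y=\pm\mathbf 1_{\mathcal B}$ have means at least $1$ apart.

With probability at least $(4s)^{-r}$, every drawn vertex has feature $1$. Then no example lies in $\mathcal B$, and the two labelings give the same sample. Any output is at distance at least $1/2$ from one of the two means. Averaging over the two labelings proves the claim. ∎

Thus a polynomial rate requires $k=\Omega(\log m)$, and the failure probability is always at least $m^{-O(1)}$, with constants depending on $s$.

### 7.3 The optimal rate

Let $\epsilon^*(s,m)$ be the infimum of the $\epsilon$ for which the following exist: a number $k$, a $k$-partite $G$ with $m$ hyperedges and $\mathsf s(G)\le s$, and an algorithm with $\Pr(\mathcal E_{\mathcal H_0}(\hat f)\ge\epsilon)\le1/5$ for every $\rho$ on $[0,1]^k\times[-1,1]$ as in Section 2.3. We can now state the main theorem.

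**Theorem 8.** *For every $s>1$ there is $C(s)$ such that, for all sufficiently large $m$,*
$$\frac1{1024}\ \le\ \epsilon^*(s,m)\cdot m^{\theta(s)}(\ln m)^{1-\theta(s)}\ \le\ C(s),\qquad\theta(s)=\frac2\pi\arcsin\frac{s-1}{s+1}.$$
*Moreover, a single network and a single signed weighting attain this rate for all $\rho$ and all $\mathcal H$ of finite dimension $d$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E_{\mathcal H}(f_{\mathbf w})\le\frac{C(s)\,d^4M^2}{\delta\,n_s(m)}.$$

*Proof.* The lower bound is Theorem 6. The upper bounds follow from Theorems 3 and 4, with $d=1$ and $M=2$ in the case of $\mathcal H_0$. ∎

**Remark.** Since Theorem 8 holds for each $s>1$, a diagonal argument gives networks with $\mathsf s(G)\to1$ on which the sample error tends to $0$. Since $\theta(s)\to1$ as $s\to\infty$, allowing $\mathsf s(G)$ to tend to infinity, however slowly, permits the rate $m^{-1+o(1)}$.

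The gain does not occur on every network. Take $s$ disjoint stars with their centers in one part, for an integer $s$. The function equal to $1$ on each single center and $0$ elsewhere is a signed cover of cost $\sqrt s$. By Lemma 3, the order $1/s$ cannot be improved on this network, whatever $m$ is.

## 8 Conclusions

We have determined, up to a factor depending only on $s$, how far the fractional matching bound can be improved on networks with $m$ examples and $\mathsf s(G)\le s$. The worst such networks are worth about $s$ independent examples, and the best about $m^{\theta(s)}(\ln m)^{1-\theta(s)}$. The gain uses the assumption of [1] that the vertices of a part are identically distributed: a hub is then a draw from the same law as the private vertices, and signed weights can cancel its influence.

Two questions remain open. The least number of parts that allows the optimal rate lies between the orders $\log m$ and $\log^3m$. We have also not determined the best dependence on the dimension $d$, or the optimal rate for infinite-dimensional hypothesis spaces, for which Theorem 5 gives only an upper bound.
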